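# Collaborative Causal Inference on Unknown Domains: Root-$N$ on a Cube, a Curse of Dimensionality on a Ball

Claude

*Autonomous unpublished manuscript*

## Abstract

Collaborative weighting (Guo, Karimireddy and Jordan, 2024) estimates an average treatment effect from sites that cover the target population only jointly. Its guarantees need known or accurately estimated propensity scores, including the domain from which each site enrols. We determine how far they extend when these domains are unknown convex sets. The answer depends on the shape of the covariate space.

On a cube, or any polytope, we attain the oracle variance of collaborative AIPW in every dimension $d$, with no smoothness of the outcome model. On a ball, two randomized trials already force the minimax error to be $N^{-\min\{1/2,\;2/(d+1)+\beta/d\}+o(1)}$ for $\beta$-Hölder outcome models, $0\le\beta\le1$. Knowing the target distribution does not remove the obstruction. With Lipschitz outcome models and at least four sites, root-$N$ estimation on a ball is then possible if and only if $d<8$.

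## 1 Introduction

Clinical trials rarely enrol from a whole population. Guo, Karimireddy and Jordan (2024), henceforth GKJ, showed that this need not prevent collaboration. Weighting each patient by the inverse of the *sum* of the sites' propensity scores requires only that every patient be eligible somewhere.

What if the analyst does not know who was eligible where? A site's propensity score then jumps to zero across an unknown surface. Even for convex domains, it cannot be estimated in $L^2$ faster than $N^{-1/(d+1)}$. The usual condition on the product of nuisance errors is out of reach, which suggests a curse of dimensionality.

We show that this suggestion is right for some covariate spaces and wrong for others. Let $R_N$ be the minimax absolute error when outcomes are only assumed bounded. For any fixed number $K\ge2$ of sites,

$$
\text{cube:}\quad R_N\asymp N^{-1/2},\qquad\qquad
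\text{ball:}\quad R_N=N^{-\min\{1/2,\;2/(d+1)\}+o(1)}.
$$

The reason is that convex sets covering a polytope contain a bounded number of simplices that still cover it. Thus almost everything one site fails to learn about its own domain is covered by another site. On a curved boundary this fails, and no estimator can compensate.

We make three contributions. First, we give an estimator that attains GKJ's variance on every polytope. Second, we find the exact minimax exponent on a ball, and on cylinders that interpolate between the two shapes. Third, we study a known target distribution and a growing number of sites. The resulting thresholds for fixed $K$ are as follows.

| Covariate space | Target distribution | Outcome model | Root-$N$ is possible exactly for |
|---|---|---|---|
| polytope | census sample | bounded | all $d$ |
| ball, $K\ge2$ | census sample | bounded | $d\le3$ |
| ball, $K\ge2$ | census sample | Lipschitz | $d\le5$ |
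| ball, $K\ge4$ | known | Lipschitz | $d\le7$ |

## 2 Problem Setup

The covariate space is a known convex body $\Omega\subset\mathbb R^d$, with $d\ge2$. Volumes $|A|$, densities and unmarked integrals refer to the uniform probability measure on $\Omega$. We use GKJ's sampling-selecting framework.

1. *Sampling.* Draw $N$ i.i.d. copies of $(X,Y(0),Y(1),S)$, where $X$ has the target law $Q$. The label $S$ is a site-arm pair $(k,z)\in[K]\times\{0,1\}$ or $\emptyset$. Write $e^{(k,z)}(x)=\mathbb P(S=(k,z)\mid X=x)$.
2. *Selecting.* If $S=(k,z)$, site $k$ records $X$, $z$ and $Y=Y(z)$. If $S=\emptyset$, the individual is dropped.

We treat $N$ as known. An independent census $X^{\mathrm t}_1,\dots,X^{\mathrm t}_N$ is drawn i.i.d. from $Q$. The goal is to estimate $\tau=\mathbb E[Y(1)-Y(0)]$. Put $m_z(x)=\mathbb E[Y(z)\mid X=x]$ and $e_z=\sum_ke^{(k,z)}$.

**Assumption 1 (Unconfoundedness and boundedness).** We have $(Y(0),Y(1))\perp S\mid X$ and $|Y(z)|\le1$. The law $Q$ has a density $q$ with values in $[1/2,2]$.

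**Assumption 2 (Convex domains with overall overlap).** For a known bounded feature map $\psi$ and a known compact convex set $\Gamma\subset\mathbb R^p$,
$$
e^{(k,z)}(x)=\exp\{\psi(x)^\top\gamma^{(k,z)}\}\,\mathbf 1\{x\in C^{(k,z)}\},\qquad \gamma^{(k,z)}\in\Gamma .
$$
The domains $C^{(k,z)}$ are unknown closed convex sets, possibly empty, and $\bigcup_kC^{(k,z)}=\Omega$ for both $z$.

**Assumption 3 (Outcome smoothness).** For some $\beta\in[0,1]$, we have $|m_z(x)-m_z(x')|\le2\|x-x'\|^\beta$ for $x\ne x'$.

Assumption 2 combines GKJ's exponential tilting model with their overall-overlap condition. Assumption 3 is vacuous when $\beta=0$.

**Example 1 (Trials with unrecorded screening).** Each site screens patients by ranges of laboratory values and upper limits on convex risk scores. It enrols a fraction $2a$ of eligible patients and assigns treatment by a fair coin. Then $e^{(k,0)}=e^{(k,1)}=a\mathbf 1_{C^{(k)}}$ with $C^{(k)}$ convex.

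All our lower bounds use only Example 1, with $a$ known. For fixed $K$, we accordingly assume that the tilting family contains a constant function $a\le1/(2K)$.

Define $R_N=\inf_{\hat\tau}\sup\mathbb E|\hat\tau-\tau|$, where the supremum is over Assumptions 1–3 and $\hat\tau$ may use all the data. Let $B^s$ be the unit ball in $\mathbb R^s$. Inequalities are stated for large $N$. The constants in $\lesssim$, and small constants $c>0$, may depend on $\Omega,K,\psi,\Gamma,\beta$ unless we say otherwise.

### 2.1 Related Work

The closest work is GKJ, whose summed propensity score and decoupled AIPW estimator we build on. Han et al. (2021) reweight each site separately, and Khellaf, Bellet and Josse (2025) aggregate local propensity scores. Convex hulls were proposed as a check of common support by King and Zeng (2006). To our knowledge, minimax rates for jointly covering unknown domains have not been obtained before.

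Robins et al. (2009) give lower bounds for treatment-effect functionals with Hölder nuisances. Our bounds use the method of fuzzy hypotheses (Tsybakov, 2009) with moment matching. Zeng et al. (2024) apply that method to discrete covariates, and Aronow and Lopatto (2026) match moments of a rough design density for variance estimation. Here the propensity score can be perturbed only by cutting convex domains, and the cuts must preserve the cover.

Kontonis, Tzamos and Zampetakis (2019) estimate a parametric law under unknown truncation. Baldin and Reiß (2016) estimate the volume of one convex body faster than the body itself. Jeffs and Novik (2019, Lemma 4.1) shrink convex sets with convex union to polytopes, without a uniform bound on their complexity. Our Lemma 2 obtains such a bound from a standard map in proofs of the nerve theorem (Bauer et al., 2023). That lemma may be folklore; our contribution is its statistical use and the lower bounds that delimit it.

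## 3 Collaborative Weighting on Unknown Domains

We first reduce the problem to a geometric quantity. We then bound that quantity and show that the resulting exponents are optimal.

### 3.1 The Hull-AIPW estimator

Each site learns a subset of its domain and discards its own patients outside that subset. The retained patients then have a propensity score whose discontinuities are known exactly.

**Algorithm 1 (Hull-AIPW).** Split the individuals and the census into three folds of size $n=\lfloor N/3\rfloor$.

1. From fold 1, let $H^{(k,z)}$ be the convex hull of the covariates with $S=(k,z)$. Put $U_z=\bigcup_kH^{(k,z)}$.
2. From fold 2, let $\hat\gamma^{(k,z)}$ minimize over $\Gamma$ the average of
$$
\ell_\gamma=\mathbf 1\{X^{\mathrm t}\in H^{(k,z)}\}\exp\{\psi(X^{\mathrm t})^\top\gamma\}-\mathbf 1\{S=(k,z),\,X\in H^{(k,z)}\}\,\psi(X)^\top\gamma .
$$
Put $\hat e_z=\sum_k\exp\{\psi^\top\hat\gamma^{(k,z)}\}\mathbf 1_{H^{(k,z)}}$.
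3. From fold 2, let $\hat m_z(x)$ average the arm-$z$ outcomes within distance $b=(\log^2n/n)^{1/d}$ of $x$. An empty average is zero.
4. On fold 3, average $\hat\Lambda_1-\hat\Lambda_0$, where
$$
\hat\Lambda_z=\hat m_z(X^{\mathrm t})+\sum_k\mathbf 1\{S=(k,z),\,X\in H^{(k,z)}\}\frac{Y-\hat m_z(X)}{\hat e_z(X)} .
$$
5. Rotate the folds cyclically, and let $\hat\tau$ be the mean of the three results.

Let $u_N$ be the supremum over the model of $\max_z\mathbb E|\Omega\setminus U_z|$. This is the volume missed by *all* the hulls.

**Theorem 1 (Hull-AIPW estimator).** For every convex body $\Omega$,
$$
\sup\mathbb E|\hat\tau-\tau|\lesssim N^{-1/2}+b^\beta u_N .
$$
If $b^\beta u_N=o(N^{-1/2})$, then $\sqrt N(\hat\tau-\tau)\to\mathcal N(0,v^2)$ in distribution under each fixed law in the model, with
$$
v^2=\operatorname{Var}\{m_1(X)-m_0(X)\}+\sum_{z=0}^1\mathbb E\frac{\{Y(z)-m_z(X)\}^2}{e_z(X)} .
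$$

This is the variance of GKJ's decoupled estimator with oracle nuisance models and a census of size $N$.

### 3.2 Estimation of the domains

A single hull can miss volume of order $N^{-2/(d+1)}$. The next lemma shows why several hulls can jointly miss far less.

**Lemma 2 (Simplifying a convex cover).** If $K$ closed convex sets cover a $d$-simplex $\Sigma$, then $\Sigma$ is a union of at most $2^{(d+1)^2}K^{d+1}$ possibly degenerate simplices, each contained in one of the sets.

The estimator never has to find these simplices. Their existence is enough, because a hull fills a simplex at nearly the rate $1/N$.

**Proposition 3 (Jointly missed volume).**

(a) For every $\Omega$, we have $u_N\lesssim N^{-2/(d+1)}$.

(b) If $\Omega$ is a polytope, then $u_N\lesssim K^{d+1}N^{-1}\log^{d-1}N$, with a constant independent of $K$.

(c) If $\Omega=B^s\times[0,1]^{d-s}$ with $2\le s\le d$, then $u_N\lesssim N^{-2/(s+1)}\log^{d-1}N$.

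### 3.3 Minimax rates

**Theorem 4 (Main result).** Fix $K\ge2$.

(a) If $\Omega$ is a polytope, then $R_N\asymp N^{-1/2}$ and $\sqrt N(\hat\tau-\tau)\to\mathcal N(0,v^2)$, for all $d$ and $\beta$.

(b) If $\Omega=B^d$, then for every $\zeta>0$,
$$
N^{-1/2}+N^{-\frac2{d+1}-\frac\beta d-\zeta}\ \lesssim_\zeta\ R_N\ \lesssim\ N^{-1/2}+N^{-\frac2{d+1}-\frac\beta d}(\log N)^{2\beta/d}.
$$

(c) If $\Omega=B^s\times[0,1]^{d-s}$ with $2\le s\le d$, and $\beta=0$, then $R_N=N^{-\min\{1/2,\;2/(s+1)\}+o(1)}$.

Part (a) goes beyond what nuisance rates can certify. If one domain is the whole cube, estimating $e_z$ still requires estimating the other domain. The minimax symmetric-difference error for a convex set is of order $N^{-2/(d+1)}$ (Brunel, 2016), and for $\beta=0$ the outcome model has no uniform rate at all. Part (c) shows that only the curved dimensions affect the exponent.

To understand the lower bound, cut many small disjoint caps from the ball. Make each cap eligible at site 1 only, at site 2 only, or at both, with equal probabilities. Give these three types treatment effects $+1$, $+1$ and $-1$. Each site sees an average effect of zero, but the average over the caps is $1/3$.

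Two patients in the same cap could expose this pattern. The proof uses the unknown target density to cancel the evidence from any bounded number of patients. For $\beta>0$, a second cancellation hides the smooth continuation of the effect outside the cap.

## 4 Incorporating More Information

### 4.1 A known target distribution

Is the obstruction just a consequence of a small census? Let $R_N^{\mathrm{known}}$ be the minimax error when the estimator may also use $Q$.

**Theorem 5 (Known target).** Let $\Omega=B^d$ and fix $K\ge2$. Then
$$
N^{-1/2}+N^{-\frac{2K(1+\beta)}{(K-1)(d+1)+2+4\beta}}\ \lesssim\ R_N^{\mathrm{known}}\ \lesssim\ N^{-1/2}+N^{-\frac{2(1+\beta)}{d+1}} .
$$
The lower bound holds with $Q$ uniform. In particular, if $\beta=1$ and $K\ge4$, then $R_N^{\mathrm{known}}\lesssim N^{-1/2}$ if and only if $d<8$.

The two exponents agree in the limit of large $K$. The upper bound moves the missed target mass a short distance into the hulls before weighting.

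GKJ also announce a restriction to $d<8$, obtained from nearest-neighbour rates for smooth density ratios. Our threshold has a different cause, and it neither proves nor refutes theirs.

### 4.2 A growing number of sites

Many flat pieces can imitate a curved boundary. A cube therefore loses its advantage when the number of sites is only a small power of $N$.

**Theorem 6 (Many sites).** Let $\Omega=[0,1]^d$, $\beta=0$ and $K=\lfloor N^\kappa\rfloor$ with $\kappa>0$. Suppose every tilt equals a known constant $a\le1/(8d)$.

(a) If $\kappa<1/(2d+2)$, then $R_N\asymp N^{-1/2}$.

(b) If $\kappa>1/(2\lceil d/3\rceil)$, then $R_N\gtrsim N^{-1/2+c}$ for some $c>0$.

The constants depend only on $d$, $a$ and $\kappa$. Thus the critical number of sites is $N^{\Theta(1/d)}$.

## 5 Conclusion

For a fixed number of sites, not knowing the convex domains costs nothing asymptotically on a polytope. On a ball it costs a power of $N$ above an explicit dimension. We have not determined the subpolynomial factors in Theorem 4, the exact exponent in Theorem 5 for fixed $K$, or the critical $\kappa$ in Theorem 6. Our estimator also shares hull vertices, which are patient covariates, so a private version would need further work.

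## References

- Aronow, P. M. and Lopatto, P. (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.
- Arya, S., da Fonseca, G. D. and Mount, D. M. (2023). Economical convex coverings and applications. arXiv:2303.08349.
- Baldin, N. and Reiß, M. (2016). Unbiased estimation of the volume of a convex body. *Stochastic Process. Appl.* 126.
- Bárány, I. and Larman, D. G. (1988). Convex bodies, economic cap coverings, random polytopes. *Mathematika* 35.
- Bauer, U., Kerber, M., Roll, F. and Rolle, A. (2023). A unified view on the functorial nerve theorem and its variations. *Expo. Math.* 41.
- Brunel, V.-E. (2016). Adaptive estimation of convex and polytopal density support. *Probab. Theory Related Fields* 164.
- Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* 10.
- Guo, T., Karimireddy, S. P. and Jordan, M. I. (2024). Collaborative heterogeneous causal inference beyond meta-analysis. arXiv:2404.15746.
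- Györfi, L., Kohler, M., Krzyżak, A. and Walk, H. (2002). *A Distribution-Free Theory of Nonparametric Regression.* Springer.
- Han, L., Hou, J., Cho, K., Duan, R. and Cai, T. (2021). Federated adaptive causal estimation (FACE) of target treatment effects. arXiv:2112.09313.
- Jeffs, R. A. and Novik, I. (2019). Convex union representability and convex codes. arXiv:1808.03992.
- Khellaf, R., Bellet, A. and Josse, J. (2025). Federated causal inference from multi-site observational data via propensity score aggregation. Preprint.
- King, G. and Zeng, L. (2006). The dangers of extreme counterfactuals. *Political Analysis* 14.
- Kontonis, V., Tzamos, C. and Zampetakis, M. (2019). Efficient truncated statistics with unknown truncation. arXiv:1908.01034.
- Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces.* Springer.
- Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3.
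- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation.* Springer.
- Wendel, J. G. (1962). A problem in geometric probability. *Math. Scand.* 11.
- Zeng, Z., Balakrishnan, S., Han, Y. and Kennedy, E. H. (2024). Causal inference with high-dimensional discrete covariates. arXiv:2405.00118.

## Appendix A: Proofs

### A.1 Preliminaries

We use four geometric facts.

- **(F1)** The hull of $j$ independent uniform points in a $d$-simplex misses an expected volume fraction $O(\log^{d-1}(j+2)/(j+1))$ (Bárány and Larman, 1988).
- **(F2)** The hull of $j\ge1$ independent uniform points in a centrally symmetric convex body misses its centre with probability $2^{1-j}\sum_{i<d}\binom{j-1}i=O((3/4)^j)$ (Wendel, 1962).
- **(F3)** For $0<\epsilon\le1$, a convex body $A$ with centroid $0$ is covered by $O(\epsilon^{-(d-1)/2})$ centrally symmetric convex bodies whose doubles about their centres lie in $(1+\epsilon)A$. The constant depends only on $d$ (Arya, da Fonseca and Mount, 2023, Theorem 1).
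- **(F4)** For such an $A$, we have $-A\subset dA$ (Minkowski), and every closed halfspace containing $0$ contains at least a fraction $1/e$ of $A$ (Grünbaum, 1960).

On $C^{(k,z)}$, the function $qe^{(k,z)}$ is at least some $c_0>0$ depending only on $\psi$ and $\Gamma$. Hence, for any $A\subset C^{(k,z)}$, the points generating $H^{(k,z)}$ can be thinned to $\mathrm{Bin}(n,c_0|A|)$ independent uniform points in $A$.

In the next two lemmas, fix $(k,z)$ and drop it from the notation.

**Lemma A.1 (One hull).** We have $\mathbb E|C\setminus H|\lesssim n^{-2/(d+1)}$. If $\hat g$ is the centroid of $H$ and $0<\epsilon\le1/2$, then
$$
\mathbb E\big|\{x\in C:(1-\epsilon)x+\epsilon\hat g\notin H\}\big|\lesssim\epsilon^{-(d-1)/2}/n .
$$
When $H$ has no interior, the set on the left is taken to be $C$.

*Proof.* Assume $|C|>0$ and place the centroid of $C$ at $0$. Cover $(1-\epsilon)C$ using (F3). If $x$ belongs to a covering body $A$, the translate of $A$ centred at $x$ lies in $C$. Thinning and (F2) give $\mathbb P(x\notin H)\lesssim e^{-cn|A|}$, so $\mathbb E|A\setminus H|\lesssim1/n$. Summing gives
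$$
\mathbb E|(1-\epsilon)C\setminus H|\lesssim\epsilon^{-(d-1)/2}/n. \tag{1}
$$
Since $|C\setminus(1-\epsilon)C|\le d\epsilon$, the choice $\epsilon=n^{-2/(d+1)}$ proves the first claim.

Suppose some $y\in C/2$ is outside $H$. A halfspace through $y$ then misses $H$. Applying (F4) to $y+C/4\subset3C/4$ gives $|(3C/4)\setminus H|\ge c|C|$. By (1) and Markov's inequality, this event has probability $O(1/(n|C|))$. It contributes $O(1/n)$ to the second claim.

Otherwise $C/2\subset H$, and (F4) gives $C\subset2(H-H)\subset2(d+1)(H-\hat g)$. Put $\epsilon'=\epsilon/(2d+2)$. If $x\in C$ and $(1-\epsilon')x\in H$, then
$$
x-\hat g=\{(1-\epsilon')x-\hat g\}+\epsilon'x\in(1+\epsilon)(H-\hat g).
$$
Therefore $(1-\epsilon)x+\epsilon\hat g\in H$. The remaining $x$ have volume at most $2^d|(1-\epsilon')C\setminus H|$, and (1) applies. ∎

**Lemma A.2 (Tilts).** Let $\|\theta\|_H^2=\int_H(\psi^\top\theta)^2dQ$. Conditionally on fold 1, $\mathbb E\|\hat\gamma-\gamma\|_H\lesssim n^{-1/2}$, uniformly in $H$.

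*Proof.* Since $H\subset C$, for $\gamma'\in\Gamma$ and $f=\psi^\top(\gamma'-\gamma)$ we have
$$
\mathbb E(\ell_{\gamma'}-\ell_\gamma)=\int_He^{\psi^\top\gamma}(e^f-1-f)\,dQ\ge c\|\gamma'-\gamma\|_H^2 .
$$
Let $Z(r)$ be the largest absolute deviation of the fold-2 average of $\ell_{\gamma'}-\ell_\gamma$ from its mean, over $\gamma'\in\Gamma$ with $\|\gamma'-\gamma\|_H\le r$.

The exponential is Lipschitz on the relevant bounded range. Symmetrization and contraction (Ledoux and Talagrand, 1991, Theorem 4.12) thus bound $\mathbb EZ(r)^2$ by second moments of Rademacher suprema that are linear in $f\mathbf 1_H$. These functions lie in a space of dimension at most $p$. Expanding in an $L^2(Q)$-orthonormal basis and applying Cauchy–Schwarz gives $\mathbb EZ(r)^2\lesssim r^2p/n$.

If $\|\hat\gamma-\gamma\|_H\ge r$, convexity gives a point at distance exactly $r$ from $\gamma$ whose empirical loss is at most that of $\gamma$. Then $Z(r)\ge cr^2$, which has probability $O(1/(nr^2))$. Integrate this tail bound. ∎

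In the lower bounds, we also reveal the covariates of dropped individuals. We always take $Y(0)=0$ and $Y(1)\in\{-1,1\}$.

**Lemma A.3 (Mirrored priors).** Let $\pi$ be a prior with $\bar\tau=\mathbb E_\pi\tau\ge0$, and let $P_+$ be the resulting law of the data. Let $P_-$ be the law obtained by replacing $m_1$ with $-m_1$. Then
$$
R_N\ge\bar\tau\,\{1-\mathrm{TV}(P_+,P_-)\}-\sqrt{\operatorname{Var}_\pi\tau}.
$$

*Proof.* The average of the two Bayes risks is at least $\frac12\mathbb E_+|\hat\tau-\bar\tau|+\frac12\mathbb E_-|\hat\tau+\bar\tau|-\sqrt{\operatorname{Var}_\pi\tau}$. Integrate $|\hat\tau-\bar\tau|+|\hat\tau+\bar\tau|\ge2\bar\tau$ against $\min(dP_+,dP_-)$. ∎

Take $Q$ uniform, one domain equal to $\Omega$, and $m_1\equiv cN^{-1/2}$. The Kullback–Leibler divergence between $P_+$ and $P_-$ is $O(c^2)$. Hence, with an absolute constant,
$$
R_N\ge R_N^{\mathrm{known}}\gtrsim N^{-1/2}. \tag{2}
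$$

### A.2 Proof of Theorem 1

Fix one rotation and one arm, and drop the index $z$. Put $e_H=\sum_k\exp\{\psi^\top\gamma^{(k)}\}\mathbf 1_{H^{(k)}}$. Given folds 1 and 2, the bias of $\hat\Lambda$ for $\int m\,dQ$ is $\Delta_1+\Delta_2$, where
$$
\Delta_1=\int_U(e_H/\hat e-1)(m-\hat m)\,dQ,\qquad
\Delta_2=\int_{\Omega\setminus U}(\hat m-m)\,dQ .
$$
On $U$, the function $\hat e$ is bounded below. So $\hat\Lambda$ is bounded, and its fold-3 average has conditional variance $O(1/n)$. Lemma A.2 also gives
$$
\mathbb E\big[\|(e_H/\hat e-1)\mathbf 1_U\|_{L^2(Q)}\,\big|\,\text{fold 1}\big]\lesssim n^{-1/2}. \tag{3}
$$
Thus $\mathbb E|\Delta_1|\lesssim n^{-1/2}$.

Let $n(x)$ be the number of outcomes averaged in $\hat m(x)$. By convexity, every ball of radius $b/2$ centred in $\Omega$ meets $\Omega$ in volume at least $cb^d$. Apply a Chernoff bound on a $b/2$-net, using $nb^d=\log^2n$. With probability $1-O(1/n)$, we get $n(x)\ge cnb^d$ for all $x\in\Omega$.

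On this event, give each fold-2 patient in the arm the weight
$$
W_i=\int_{\Omega\setminus U}\frac{\mathbf 1\{\|x-X_i\|\le b\}}{n(x)}\,dQ(x).
$$
Then $W_i\lesssim1/n$ and $\sum_iW_i=Q(\Omega\setminus U)$. By Assumption 3, $\Delta_2$ differs from $\sum_iW_i\{Y_i-m(X_i)\}$ by at most $2b^\beta Q(\Omega\setminus U)$. Given all covariates and labels, the residuals are independent, bounded and centred. Therefore
$$
\mathbb E|\Delta_2|\lesssim b^\beta u_N+\sqrt{u_N/n}+1/n. \tag{4}
$$
This proves the risk bound.

Now fix a law in the model. Local averaging is $L^2$-consistent for every bounded regression function when $b\to0$ and $nb^d\to\infty$ (Györfi et al., 2002, Theorem 5.1). By overall overlap, $\|\hat m-m\|_{L^2(Q)}=o_P(1)$. With (3), this gives $\Delta_1=o_P(n^{-1/2})$. Lemma A.1 gives $u_N\to0$, so (4) and the hypothesis give $\Delta_2=o_P(n^{-1/2})$.

Lemmas A.1 and A.2 also show that $\hat\Lambda_z$ converges in $L^2$, in probability, to
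$$
\Lambda_z=m_z(X^{\mathrm t})+\mathbf 1\{S\in[K]\times\{z\}\}\,\{Y-m_z(X)\}/e_z(X).
$$
By Chebyshev's inequality, the centred fold-3 averages of $\hat\Lambda_z$ and $\Lambda_z$ differ by $o_P(n^{-1/2})$. After rotation, $\hat\tau$ is the average of $3n$ i.i.d. copies of $\Lambda_1-\Lambda_0$, plus $o_P(N^{-1/2})$. These have mean $\tau$ and variance $v^2$. ∎

### A.3 Proof of Lemma 2

Intersect the sets with $\Sigma$ and call them $C_1,\dots,C_K$. Consider the finite family consisting of these sets and all nonempty faces of $\Sigma$. By compactness, there is $r>0$ such that any subfamily whose members all meet one set of diameter below $r$ has a common point.

Triangulate $\Sigma$ with mesh below $r$, and label each vertex $v$ by an index $k(v)$ with $v\in C_{k(v)}$. For a simplex $\sigma$ of the triangulation, let $I(\sigma)$ be its set of labels and $F(\sigma)$ the smallest face of $\Sigma$ containing it. For every pair $(I,F)$ that occurs, the choice of $r$ lets us fix a point
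$$
p(I,F)\in F\cap\bigcap_{k\in I}C_k .
$$

Map the barycentre of each $\sigma$ to $p(I(\sigma),F(\sigma))$, and extend affinely on the barycentric subdivision. The resulting continuous map $f:\Sigma\to\Sigma$ sends each face into itself. On $\partial\Sigma$, the straight-line homotopy from $f$ to the identity stays in $\partial\Sigma$. So $f$ has degree one and is onto.

A $d$-simplex of the subdivision corresponds to a chain $\sigma_0\subset\dots\subset\sigma_d$, where $\sigma_j$ has vertices $v_0,\dots,v_j$. Its image is the hull of the points $p(I(\sigma_j),F(\sigma_j))$, all of which lie in $C_{k(v_0)}$. The image is determined by the $d+1$ labels $k(v_j)$ and the $d+1$ faces $F(\sigma_j)$. There are therefore at most $K^{d+1}2^{(d+1)^2}$ distinct images, and they cover $\Sigma$. ∎

### A.4 Proof of Proposition 3

Part (a) follows from Lemma A.1, since $\Omega\setminus U_z\subset\bigcup_k(C^{(k,z)}\setminus H^{(k,z)})$.

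Let $\Sigma\subset C^{(k,z)}$ be a simplex of positive volume. For $M\sim\mathrm{Bin}(n,c_0|\Sigma|)$, we have $\mathbb E(M+1)^{-1}\le1/(nc_0|\Sigma|)$. Thinning and (F1) give $\mathbb E|\Sigma\setminus H^{(k,z)}|\lesssim n^{-1}\log^{d-1}n$. By Lemma 2, any union $A\subset\Omega$ of $T$ simplices then satisfies
$$
\mathbb E|A\setminus U_z|\lesssim TK^{d+1}n^{-1}\log^{d-1}n, \tag{5}
$$
with a constant independent of $K$. Triangulating $\Omega$ proves (b).

For (c), take a $\sqrt{\epsilon/s}$-net of the unit sphere in $\mathbb R^s$, of size $O(\epsilon^{-(s-1)/2})$. Extend each net point $\theta$ to an orthonormal basis. Form the box whose $\theta$-coordinate lies in $[0,1-\epsilon]$ and whose other coordinates have absolute value at most $\sqrt{\epsilon/s}$.

These boxes cover $(1-\epsilon)B^s$, and they lie in $B^s$ because $(1-\epsilon)^2+\epsilon\le1$. Multiply them by $[0,1]^{d-s}$ and triangulate. By (5),
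$$
u_N\lesssim\epsilon+\epsilon^{-(s-1)/2}n^{-1}\log^{d-1}n .
$$
Take $\epsilon=n^{-2/(s+1)}$. ∎

### A.5 Proof of Theorem 4

The upper bounds and part (a) follow from Theorem 1, Proposition 3 and (2). For the remaining lower bounds we prove a general lemma. A *cap* of a convex set is its intersection with an open halfspace.

**Lemma A.4 (Hidden caps).** Fix $\zeta>0$ and put $\delta=N^{-1-\zeta}$. Suppose we are given the following.

1. Closed convex sets $\Omega_1,\dots,\Omega_J$ with union $\Omega$, where $2J\le K$ and no point lies in more than $1/(4a)$ of them.
2. Finitely many disjoint sets $D_t$. Each is a cap of one $\Omega_j$ and meets the others in null sets.
3. Finitely many disjoint cells $G_{ti}\subset\Omega$, with $G_{ti}\cap D_{t'}=\emptyset$ for $t'\ne t$.
4. Functions $0\le\phi_{ti}\le\mathbf 1_{G_{ti}}$, all of whose signed sums satisfy Assumption 3.

Suppose each cap and cell has volume at most $\delta$, and their union has volume at most $1/2$. Then
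$$
R_N\ge c_\zeta\sum_{t,i}\int_{D_t}\phi_{ti},
$$
where $c_\zeta>0$ depends only on $\zeta$.

*Proof.* **The prior.** Fix an integer $L>1/\zeta$. Let $V$ be uniform on $L+1$ distinct points of $[1/2,3/2]$. Lagrange extrapolation to zero gives a function $\omega$ and a constant $\eta>0$ such that
$$
\mathbb E[\omega(V)P(V)]=\eta P(0)\quad\text{for every polynomial $P$ of degree at most }L. \tag{6}
$$
Scale both so that $|\omega|\le1/2$.

Assign two sites to each $\Omega_j$, and give unused sites empty domains. For each cap, let $A_t$ be a uniformly random nonempty subset of its two sites. The domain of a site is its $\Omega_j$ minus those caps $D_t$ of $\Omega_j$ for which the site is not in $A_t$. These domains are closed and convex, and they cover $\Omega$. Use the propensity scores of Example 1, which sum to at most one by condition 1.

Put $\chi(A)=(-1)^{\#A+1}$. For either site $k$ of the cap,
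$$
\mathbb E\chi(A_t)=1/3,\qquad \mathbb E[\chi(A_t)\mathbf 1\{k\in A_t\}]=0. \tag{7}
$$
Draw independent copies $V_t,V_{ti}$ of $V$, and then signs $\sigma_t,\sigma_{ti}\in\{-1,1\}$ with
$$
\mathbb E[\sigma_t\mid A_t,V_t]=\chi(A_t)\,\omega(V_t)/V_t,\qquad
\mathbb E[\sigma_{ti}\mid V_{ti}]=\omega(V_{ti}).
$$
The blocks $(A_t,V_t,\sigma_t)$ and $(V_{ti},\sigma_{ti})$ are mutually independent. Set $m_1=\sum_{t,i}\sigma_t\sigma_{ti}\phi_{ti}$.

Call the disjoint sets $D_t$ and $G'_{ti}=G_{ti}\setminus D_t$ *regions*. Give each region a twin of equal volume, with the twins disjoint from one another and from all regions. Set $q=V_t$ on $D_t$ and $q=2-V_t$ on its twin. Do the same with $V_{ti}$ on $G'_{ti}$, and set $q=1$ elsewhere. This is an admissible density.

**Separation.** We have
$$
\tau=\sum_t\sigma_tV_t\sum_i\sigma_{ti}\int_{D_t}\phi_{ti}+\sum_{t,i}\sigma_t\sigma_{ti}V_{ti}\int_{G'_{ti}}\phi_{ti}.
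$$
The first sum has independent terms bounded by $2|D_t|$. By (6), the second has centred, uncorrelated terms, bounded by $2|G'_{ti}|$. Using (6) and (7),
$$
\bar\tau=\frac{\eta^2}3\sum_{t,i}\int_{D_t}\phi_{ti},\qquad \sqrt{\operatorname{Var}_\pi\tau}\le4\sqrt\delta .
$$

**Indistinguishability.** Let $\mathcal E$ be the event that each region and its twin together contain at most $L$ of the $2N$ covariates. Each such pair has $Q$-mass at most $2\delta$, and these masses sum to at most one. A union bound gives $P_\pm(\mathcal E^c)\le2N(4N\delta)^L\to0$.

We claim that $P_+$ and $P_-$ agree on $\mathcal E$. Their densities are the prior expectations of
$$
\prod_{j=1}^Nq(X_j^{\mathrm t})\,q(X_j)\,\mathbb P(S_j\mid X_j)\prod_{j\text{ treated}}\frac{1\pm Y_jm_1(X_j)}2 .
$$
Expand the last product over subsets $I$ of the treated patients. Only subsets of odd size distinguish the two signs. Fix data in $\mathcal E$ and such an $I$. Its term is zero unless every patient in $I$ lies in a cell.

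In that case, choose $t$ whose cells contain an odd number of members of $I$. Then choose a cell $G_{ti}$ containing an odd number of them. The expectation of the term factorizes over the independent blocks, and there are two cases.

- The set $G'_{ti}$ contains $l\ge1$ covariates, and its twin contains $l'$. The block $(V_{ti},\sigma_{ti})$ contributes $\mathbb E[\omega(V)V^l(2-V)^{l'}]$, which is zero by (6).
- The set $G'_{ti}$ contains no covariate. Then a member of $I$ lies in $D_t$. Let $l\ge1$ and $l'$ count the covariates in $D_t$ and its twin. The block $(A_t,V_t,\sigma_t)$ contributes
$$
\mathbb E[\omega(V)V^{l-1}(2-V)^{l'}]\;\mathbb E\Big[\chi(A_t)\prod_{j:X_j\in D_t}\mathbb P(S_j\mid X_j)\Big].
$$
If $l\ge2$, the first factor is zero by (6). If $l=1$, the product is $a\mathbf 1\{k\in A_t\}$ for that patient's site $k$, outside a null set of data. The second factor is then zero by (7).

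This proves the claim, so $\mathrm{TV}(P_+,P_-)\to0$. Lemma A.3 gives $R_N\ge\bar\tau/2-4\sqrt\delta$. Since $\sqrt\delta\lesssim R_N$ by (2), the lemma follows. ∎

**The ball.** Take $J=1$, $h=c\delta^{2/(d+1)}$ and $\rho=c\delta^{1/d}$. Then $h=o(\rho)$ and $\rho=o(\sqrt h)$. Choose $T\asymp h^{-(d-1)/2}$ unit vectors $\theta_t$ at mutual distance at least $4\sqrt h$, and put
$$
D_t=\{x\in B^d:\theta_t^\top x>1-h\},\qquad |D_t|\asymp h^{(d+1)/2}. \tag{8}
$$
In the base of $D_t$, choose order $(\sqrt h/\rho)^{d-1}$ points $y_{ti}$ that are $2\rho$-separated and lie within $\sqrt h/4$ of $(1-h)\theta_t$. Set
$$
G_{ti}=\{x\in B^d:\|x-y_{ti}\|<\rho\},\qquad
\phi_{ti}(x)=(\rho-\|x-y_{ti}\|)^\beta\ \text{ on }G_{ti},
$$
with $\phi_{ti}=0$ elsewhere.

A cap and its cells lie at distance less than $2\sqrt h$ from $\theta_t$, which gives the required disjointness. They have volume at most $\delta$ for small $c$, and all lie in a shell of width $h+\rho$. Each $\phi_{ti}$ has Hölder constant at most one, so disjointness gives constant at most two for signed sums.

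Consider the points $y_{ti}+\lambda\theta_t+y$ with $0<\lambda<h/2$, $y\perp\theta_t$ and $\|y\|\le\rho/4$. They lie in $D_t$, since $(1-h/2)^2+h/4\le1$. They are also within $\rho/2$ of $y_{ti}$. Hence $\int_{D_t}\phi_{ti}\gtrsim h\rho^{d-1+\beta}$, and Lemma A.4 gives
$$
R_N\gtrsim_\zeta h\rho^\beta\asymp\delta^{2/(d+1)+\beta/d}.
$$
As $\zeta$ is arbitrary, this and (2) prove (b).

**The cylinder.** Take $J=1$ and the caps (8) of $B^s$, with $h=c\delta^{2/(s+1)}$. Multiply them by $[0,1]^{d-s}$. Let each cap be its own single cell, with $\phi$ its indicator. Their total volume is of order $h$, so Lemma A.4 and (2) prove (c). ∎

### A.6 Proof of Theorem 5

**Upper bound.** For $d\le3$, use Theorem 1 and Proposition 3(a). Let $d\ge4$ and fix an arm. Compute the hulls and $\hat e$ as in Algorithm 1, and let $\hat g_k$ be the centroid of $H^{(k)}$ when it has interior. Put $h=n^{-2/(d+1)}$ and $\epsilon_j=2^jh$ for $0\le j\le J$, where $1/4<\epsilon_J\le1/2$.

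Define $\Phi(x)=x$ on $U$. For other $x$, take the first pair $(j,k)$, in lexicographic order, such that
$$
(1-\epsilon_j)x+\epsilon_j\hat g_k\in H^{(k)},
$$
and let $\Phi(x)$ be this point. If there is no such pair, discard $x$.

Let $w$ be the density with respect to $Q$ of the image under $\Phi$ of the retained target mass. It is computable because $Q$ is known. Each of the $K(J+1)$ affine maps has determinant at least $2^{-d}$. Thus $w=\mathbf 1_U+w'$, where $0\le w'\lesssim\log n$ and $\int w'dQ\le Q(\Omega\setminus U)$. By Proposition 3(a), $\mathbb E\int w^2dQ\lesssim1$.

Estimate $\int m\,dQ$ by the fold-3 average of
$$
\sum_k\mathbf 1\{S=(k,z),\,X\in H^{(k)}\}\,w(X)Y/\hat e(X).
$$
Its expected conditional variance is $O(1/n)$. By (3) and Cauchy–Schwarz, its conditional mean differs from $\int wm\,dQ$ by $O(n^{-1/2})$ in expectation.

The expected mass outside $U$ is $O(h)$. Every $x$ lies in some domain, so Lemma A.1 bounds the expected mass that fails at level $j$ by a constant times $\epsilon_j^{-(d-1)/2}/n=h2^{-j(d-1)/2}$. A move at level $j$ has length $O(\epsilon_j)$, and the discarded mass has expectation $O(1/n)$. Since $\beta<(d-1)/2$,
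$$
\mathbb E\Big|\int(w-1)m\,dQ\Big|\lesssim h^{1+\beta}\sum_{j\ge0}2^{j\{\beta-(d-1)/2\}}+\frac1n\lesssim h^{1+\beta}.
$$
Subtracting the estimates for the two arms proves the upper bound.

**Lower bound.** Let $Q$ be uniform and take the $T$ caps (8), with $h$ chosen below. Let the $A_t$ be independent and uniform over the nonempty subsets of $[K]$. The domain of site $k$ is $B^d$ minus the caps with $k\notin A_t$. Use Example 1 and set
$$
m_1=\sum_t\chi(A_t)\phi_t,\qquad \phi_t(x)=(\theta_t^\top x-1+h)^\beta\ \text{ on }D_t,
$$
with $\phi_t=0$ elsewhere and $\chi(A)=(-1)^{\#A+1}$ as before. Since $\mathbb E\chi(A_t)=1/(2^K-1)$, we have $\bar\tau\asymp h^{1+\beta}$ and $\sqrt{\operatorname{Var}_\pi\tau}\lesssim\bar\tau/\sqrt T$.

The covariates and labels have the same law under $P_+$ and $P_-$. Given them, outcomes in different caps are independent. Let $N_t$ count the individuals in $D_t$, including dropped ones.

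Suppose $N_t<K$ and the cap contains a treated patient. The difference between its two conditional outcome laws is a multiple of $\mathbb E[\chi(A_t)F(A_t)]$, where $F=\prod_{j:X_j\in D_t}\mathbb P(S_j\mid X_j)$. This $F$ is a polynomial in the indicators $\mathbf 1\{k\in A_t\}$, of degree below $K$ and with no constant term. The expectation is zero, because
$$
\sum_{A:\,I\subset A\subset[K]}\chi(A)=0\qquad\text{whenever }\emptyset\ne I\subsetneq[K].
$$

For any cap, each conditional outcome law is within squared Hellinger distance $O(N_th^{2\beta})$ of the law of independent fair signs. This follows from subadditivity for fixed $A_t$ and convexity under mixing. Subadditivity over the caps, together with $N_t\mathbf 1\{N_t\ge K\}\le K\binom{N_t}K$, now gives
$$
\mathrm{Hel}^2(P_+,P_-)\lesssim h^{2\beta}\,T\,(Nh^{(d+1)/2})^K\asymp N^Kh^{\{(K-1)(d+1)+2+4\beta\}/2}.
$$
Take $h=cN^{-2K/\{(K-1)(d+1)+2+4\beta\}}$, with $c$ small enough that $\mathrm{TV}(P_+,P_-)\le1/2$. Lemma A.3 applies to $R_N^{\mathrm{known}}$ because $Q$ is fixed. With (2), it proves the lower bound.

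The exponent in this bound is below $1/2$ exactly when $(K-1)(d-3-4\beta)>2$. For $\beta=1$ and $K\ge4$, this holds for every $d\ge8$. For $\beta=1$ and $d\le7$, the upper bound is $O(N^{-1/2})$. ∎

### A.7 Proof of Theorem 6

With known tilts, $\Delta_1=0$ in Section A.2, and all remaining constants there are independent of $K$. Part (a) follows from Proposition 3(b) and (2).

For (b), put $r=\lceil d/3\rceil-1$, so that $3r<d$. The risk is nondecreasing in $K$, since empty domains are allowed. We may therefore assume $1/(2r+2)<\kappa<1/(2r+1)$. Let $M=\lfloor\sqrt{K/(2r+2)}\rfloor$.

Let $g$ be the piecewise linear interpolant of $u\mapsto u^2$ on $\{0,1/M,\dots,1\}$. Put $f(u)=\{g(u_1)+g(u_2)\}/4$ and define the convex set
$$
P=\{(u,y)\in[0,1]^2\times[0,1]:y\ge f(u)\}.
$$
The part of $[0,1]^3$ on or below the graph of $f$ is a union of $M^2$ closed convex columns, one for each grid square.

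For each of the first $r$ triples of coordinates, take the $M^2$ subsets of $[0,1]^d$ in which that triple lies in a given column. Also cut $P^r\times[0,1]^{d-3r}$ into $M^2$ equal closed slabs along the last coordinate. These $(r+1)M^2\le K/2$ convex sets cover the cube. No point lies in more than $4r+2\le1/(4a)$ of them.

For an interior grid vertex $v$, define the affine function $\ell_v(u,y)=y-(2v^\top u-\|v\|^2)/4$. On $P$ we have $\ell_v\ge\|u-v\|^2/4$. When $\|u-v\|_\infty\le1/M$, we also have
$$
\ell_v(u,y)=y-f(u)+\|u-v\|_1/(4M). \tag{9}
$$
For each slab, with lower endpoint $x_d=\lambda$, and each tuple $(v_1,\dots,v_r)$ of interior vertices, take the cap of the slab defined by
$$
(x_d-\lambda)+\sum_{i=1}^r\ell_{v_i}(x_{3i-2},x_{3i-1},x_{3i})<\frac1{16M^2}.
$$

All summands are nonnegative on the slab. So the cap lies in the lowest sixteenth of the slab, and the $u$-part of its $i$th triple is at distance less than $1/(2M)$ from $v_i$. The caps are therefore disjoint. They meet the other covering sets only in null sets.

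There are order $M^{2r+2}\asymp K^{r+1}$ caps. By (9), each has volume at least $cM^{-4r-2}\asymp K^{-2r-1}$, which exceeds $\delta=N^{-1-\zeta}$. Slide each cutting hyperplane until its cap has volume exactly $\delta$. The total volume tends to zero, since $\kappa(r+1)<1$.

Apply Lemma A.4 with each cap as its own cell and $\phi$ its indicator. This gives
$$
R_N\gtrsim_\zeta N^{\kappa(r+1)-1-\zeta}.
$$
Since $\kappa(r+1)>1/2$, a small enough $\zeta$ proves (b). ∎
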